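\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf On the shape and size of $L_q$-norm zonoid depth contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}

Suppose that the contours of a density are the dilates of an origin-symmetric convex body $K\subset\R^d$. Its $L_q$-norm zonoid depth has the same contours exactly when $K$ is a dilate of its $L_p$ centroid body, where $1/p+1/q=1$. We prove that this forces $K$ to be an ellipsoid in three situations: for each $1<q<2$ in all sufficiently high dimensions; for all $1<q<\infty$ if $K$ is planar, unconditional or permutation invariant; and for $3/2\le q<2$ if $d=3$ or $4$. The general case is not settled. The last result rests on sharp inequalities between the two kinds of contours, valid for every symmetric $K$. They also show that ellipsoids maximize $\int_K\int_{K^\circ}|\ip xy|^p\,dy\,dx$ among symmetric convex bodies for every $p>0$.

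\medskip
{\small{\bf\itshape Key words:} $L_q$-norm zonoid depth; Maximum depth classifier; Centroid body; Blaschke--Santal\'o inequality}

{\small{\bf Mathematics Subject Classification Codes:} 62H05; 62H30; 52A40}

\section{Introduction}

A depth function orders points from the center of a distribution outwards, and its contours are read as a picture of that distribution. The Mahalanobis depth can only draw ellipsoids. The zonoid depth of Koshevoy and Mosler (1997) adapts to the data, but is zero outside their convex hull. Liu, Li and Liu (2017) removed this defect by admitting negative weights. For $X\sim P$, their $L_q$-norm zonoid depth is
\[
\mathbf{LD}_q(x,P)=\frac1{1+S_q(x,P)},
\]
where
\[
S_q(x,P)=\inf\{\|g-1\|_{L_q(P)}:\ \E g(X)=1,\ \E g(X)X=x\}.
\]
They observed that the contours for $q=1$ follow the shape of the data, and proposed this depth for classification.

Which shapes do these depths actually recover? Consider a density
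\begin{equation}\label{model}
x\mapsto\varphi(\|x-\mu\|_K),
\end{equation}
where $\|\cdot\|_K$ is the norm whose unit ball is $K$. Its contours agree with the depth contours exactly when
\begin{equation}\label{fix}
\Gamma_pK=\lambda K\quad\text{for some }\lambda>0.
\end{equation}
Here $1/p+1/q=1$, and $\Gamma_pK$ is the $L_p$ centroid body of Lutwak and Zhang (1997). Equation \eqref{fix} also decides whether the maximum depth classifier is the Bayes rule in the location model; see Proposition \ref{prop}. Ghosh and Chaudhuri (2005) studied that classifier for elliptical populations.

Ellipsoids solve \eqref{fix} for every $q$. For $q=1$ every symmetric body is a solution, and for $q=2$ only ellipsoids are. The other exponents lead to a known problem of convex geometry. Reuter (2023) proved that, for $d\ge3$, a solution sufficiently close to a ball is an ellipsoid. He also records Petty's solution of the case $d=2$, $p=1$.

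Some neighbouring equations have been treated globally. Dai and Wang (2026) solved the fixed point problem for $\Gamma_p$ composed with the polar $L_p$ projection operator, and Shao (2027) solved the fifth Busemann--Petty problem. The preprint arXiv:2612.31613 settles the floating body analogue of \eqref{fix} for symmetric planar bodies and symmetric bodies of revolution. These statements do not cover \eqref{fix}.

We prove three theorems, none of which assumes that $K$ is close to a ball. Theorem \ref{high} solves \eqref{fix} for each $p>2$ in all sufficiently high dimensions. Theorem \ref{sym} solves it for all $1<p<\infty$ in the plane, and in every dimension under symmetry assumptions. Theorem \ref{ineq} compares $\Gamma_pK$ with an arbitrary symmetric $K$, with sharp constants, and settles an explicit range of $p$ in each dimension.

The proof of Theorem \ref{ineq} also strengthens the Blaschke--Santal\'o inequality. Ball (1986) conjectured that ellipsoids maximize $\int_K\int_{K^\circ}\ip xy^2$ among symmetric bodies, and B\"or\"oczky, Patsalos and Saroglou (2026) proved this. Faifman (2020) obtained the higher even moments for unconditional bodies. We obtain every positive moment for every symmetric body.

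Section 2 states the results, Section 3 gives examples, and Section 4 describes what is left unsettled. The proofs are in the Appendix.

\section{Methodology and main results}

Throughout, $d\ge2$ and $K$ is an origin-symmetric convex body. Its polar is $K^\circ$, its support function is $h$, and its radial function is $\rho$. The Euclidean unit ball $B$ has volume $\kappa_d$, and $\omega=|K|/\kappa_d$. Let $\sigma$ be the uniform probability on the unit sphere. For $\operatorname{Re}s>-1$ put
\[
\mathcal C_sf(u)=\frac1{c_s}\int|\ip\theta u|^sf(\theta)\,d\sigma(\theta),\qquad
c_s=\frac{\Gamma(\frac d2)\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac{s+d}2)},
\]
so that $\mathcal C_s1=1$ on the sphere. For $p>0$ define $h_p$ by
\[
h_p^p=\omega^{-1}\mathcal C_p(\rho^{d+p}).
\]
Thus $h_p(u)^p$ is a constant multiple of $|K|^{-1}\int_K|\ip xu|^pdx$. For $p\ge1$, $h_p$ is the support function of $\Gamma_pK$. We have $\Gamma_pB=B$, and $\Gamma_p(AK)=A\Gamma_pK$ for invertible $A$.

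We first translate the statistical question.

\begin{proposition}\label{prop}
Let $1<q<\infty$, and let $P$ have density \eqref{model} and a finite $p$th moment. Then $S_q(x,P)$ is a constant multiple of $\|x-\mu\|_{\Gamma_pK}$.

Suppose also that $\varphi$ is strictly decreasing. Consider two equally likely classes whose laws are translates of $P$. The maximum $\mathbf{LD}_q$ rule is a Bayes rule for every pair of distinct centers if and only if \eqref{fix} holds.
\end{proposition}

In high dimensions, $\Gamma_p$ drives every body towards an ellipsoid. Write $d_{BM}$ for the Banach--Mazur distance.

\begin{theorem}\label{high}
For each $2<p<\infty$ there is $C=C(p)\ge1$ such that, for all $d\ge C$, all $K$ and all $j\ge1$,
\[
\log d_{BM}(\Gamma_p^{\,j}K,B)\le C\,(C/\sqrt d)^{j-1}.
\]
In particular, if $d>C^2$, only ellipsoids satisfy \eqref{fix}.
\end{theorem}

The next result has no restriction on $d$. Choose coordinates in which the compact group $G$ of linear symmetries of $K$ is orthogonal. A \emph{half-turn} in a two-dimensional plane $\Pi$ is the map equal to $-I$ on $\Pi$ and to $I$ on $\Pi^\perp$.

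\begin{theorem}\label{sym}
Let $1<p<\infty$, and let $K$ satisfy \eqref{fix}. If $G$ contains the half-turn in $\Pi$, then it contains every orthogonal map that fixes $\Pi^\perp$ pointwise. Moreover, $K$ is an ellipsoid in each of the following cases:
\begin{enumerate}
\item[(a)] $d=2$;
\item[(b)] $d=3$ and $K$ has a plane of symmetry;
\item[(c)] a linear image of $K$ is unconditional, that is, invariant under sign changes of the coordinates;
\item[(d)] a linear image of $K$ is invariant under permutations of the coordinates.
\end{enumerate}
\end{theorem}

For an arbitrary $K$, we can bound both the size of the depth contour and its departure from a sphere. Below, $\nabla_S$ is the spherical gradient.

\begin{theorem}\label{ineq}
Let $0<p<\infty$.
\begin{enumerate}
\item[(i)] We have
\[
\omega\int(h_p/h)^{2p}\,h^{-d}\,d\sigma\le1,
\]
with equality if and only if $K$ is an ellipsoid.
\item[(ii)] If $\int_Kxx^\top dx$ is a multiple of the identity, then
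\[
\omega^2\int(h_p/h)^{2p}\,|\nabla_S\log h_p|^2h^{-d}\,d\sigma
\le\Big(\frac{p-2}{p+d+2}\Big)^2\int|\nabla_S\log\rho|^2\rho^d\,d\sigma .
\]
\end{enumerate}
\end{theorem}

The factor in (ii) is the one that Reuter (2023) found by linearizing $\Gamma_p$ at the ball. Part (ii) shows that it persists at any distance from the ball.

Put $W=h^2/2$. For a solution of \eqref{fix} with $p>1$, the Hessian $W''$ exists away from the origin (Lemma \ref{reg}). For an ellipsoid, $\sqrt{\det W''}=\omega$.

\begin{corollary}\label{low}
Let $1<p<\infty$, and let $K$ satisfy \eqref{fix}. Then $K$ is an ellipsoid if
\begin{equation}\label{curv}
|p-2|\sqrt{\det W''(u)}<(p+d+2)\,\omega\quad\text{for all }u\ne0.
\end{equation}
This condition is automatic if $p>2$ and
\begin{equation}\label{range}
(p-2)(p-1)^{(d-1)/2}\,\frac{d\kappa_d}{2\kappa_{d-1}}<p+d+2.
\end{equation}
In particular, only ellipsoids satisfy \eqref{fix} when $d=3$ and $2<p\le7/2$, or when $d=4$ and $2<p\le3$.
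\end{corollary}

\begin{corollary}\label{ball}
Let $I_p(K)=\int_K\int_{K^\circ}|\ip xy|^p\,dy\,dx$. For every $p\ge0$,
\[
I_p(K)\le\frac{\sqrt{|K||K^\circ|}}{\kappa_d}\,I_p(B)\le I_p(B).
\]
For $p>0$, $I_p(K)=I_p(B)$ if and only if $K$ is an ellipsoid.
\end{corollary}

\section{Illustrations}

\emph{$\diamond$ Squares and $\ell_r$ balls.} Liu, Li and Liu (2017) plot contours for uniform data on $[-1,1]^2$. For this law,
\[
\E|X_1|^p=\frac1{p+1},\qquad\E\Big|\frac{X_1+X_2}2\Big|^p=\frac2{(p+1)(p+2)}.
\]
Take the population contour that touches the sides of the square. It extends a fraction $(2/(p+2))^{1/p}$ of the way to the corners. This is about $0.71$, $0.76$ and $0.84$ for $q=2$, $4/3$ and $10/9$. By Theorem \ref{sym}, when $1<q<\infty$ some distortion occurs for every non-elliptical planar $K$. It also occurs for every $\ell_r$ ball with $r\ne2$, in every dimension.

\medskip
\emph{$\diamond$ Sharpness of Theorem \ref{ineq}(ii).} Let $\rho=1+\varepsilon Y$, where $Y=\sum_i\theta_i^4-3/(d+2)$ is a spherical harmonic of degree four. For small $\varepsilon$ the body is convex, and its symmetries give the hypothesis of (ii). Formula \eqref{mult} below yields
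\[
\log h_p=\varepsilon\,\frac{p-2}{p+d+2}\,Y+O(\varepsilon^2)
\]
in $C^1$. Hence the constant cannot be lowered.

\medskip
\emph{$\diamond$ Funk volumes.} Up to a dimensional constant, the Holmes--Thompson volume of a ball about the origin in the Funk geometry of $K$ is
\[
\int_{tK}\int_{K^\circ}(1-\ip xy)^{-d-1}\,dy\,dx,\qquad0<t<1.
\]
Faifman (2020) conjectured that, for suitably centered balls, ellipsoids maximize this volume. He proved it for unconditional bodies. For symmetric $K$, expanding the integrand gives a series in $I_0(K),I_2(K),\dots$ with positive coefficients. Corollary \ref{ball} therefore proves the conjecture for all centrally symmetric bodies.

\section{Concluding remarks}

In the cases covered here, the $L_q$-norm zonoid depth reproduces the contours of \eqref{model} only when the Mahalanobis depth already does. The exact recovery of other shapes at $q=1$ is then lost as soon as $q>1$.

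Our solution of \eqref{fix} is not complete. The dimension required in Theorem \ref{high} depends on $p$, and Theorem \ref{sym} needs extra symmetry when $d\ge3$. We expect that only ellipsoids occur for every finite $p\ge1$, but we have not proved this. Theorem \ref{ineq} and Corollary \ref{ball} need only central symmetry.

\section*{Appendix: Detailed proofs of the main results}

We write $X_u=\ip Xu$, and $\|\cdot\|$ for the operator norm of a multilinear form.

\begin{proof}[Proof of Proposition \ref{prop}]
Take $\mu=0$. Then $S_q(\cdot,P)$ is the gauge of the convex set
\[
\{\E f(X)X:\ \|f\|_q\le1,\ \E f(X)=0\}.
\]
Replacing $f$ by its odd part preserves $\E f(X)X$ and does not increase $\|f\|_q$. So the last constraint can be dropped. By $L_q$--$L_p$ duality, the set has support function $\|X_u\|_p$. In polar coordinates this is a constant multiple of $h_p(u)$.

Put $a=x-\mu_1$ and $b=x-\mu_2$. The Bayes rule compares $\|a\|_K$ with $\|b\|_K$, and the depth rule compares their $\Gamma_pK$-norms. The rules agree if the norms are proportional. Otherwise some pair $a,b$ is strictly ordered in opposite ways by the two norms. For the corresponding centers, the depth rule makes the worse decision on a nonempty open set.
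\end{proof}

\begin{lemma}\label{reg}
Let $p>1$, let $X$ have density proportional to $e^{-\|x\|_K^2/2}$, and put $H(u)=\E|X_u|^p$, a multiple of $h_p(u)^p$. Away from the origin, $H$ is $C^2$, and it is $C^3$ if $p>2$. These derivatives may be taken under the expectation. The function $\widetilde W=H^{2/p}/2$ satisfies
\begin{equation}\label{hess}
\widetilde W''(u)[v,v]=H^{2/p-1}\big((p-1)M_2-(p-2)M_1^2/H\big),
\end{equation}
where $M_1=\E|X_u|^{p-1}\operatorname{sgn}(X_u)X_v$ and $M_2=\E|X_u|^{p-2}X_v^2$. The right side is at least $\min(1,p-1)H^{2/p-1}M_2$.
\end{lemma}

\begin{proof}
Let $\Phi(t)=|t|^p$. For an integer $1\le j<p+1$, $\Phi^{(j)}$ is locally integrable and $\Phi^{(j-1)}$ is locally absolutely continuous. Near a given $u\neq0$, substitute $x=A_ux'$, with $A_u$ invertible, continuous in $u$, and $A_u^\top u=e_1$. Dominated convergence shows that $\E\Phi^{(j)}(X_u)X^{\otimes j}$ is continuous in $u$. Fubini's theorem along segments identifies it with the $j$th derivative of $H$. Formula \eqref{hess} is the chain rule, and the lower bound follows from $M_1^2\le HM_2$.
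\end{proof}

\begin{proof}[Proof of Theorem \ref{high}]
We contract the cubic form of affine differential geometry. The tool is a Stein kernel whose fluctuations are bounded by a Poincar\'e inequality, in the spirit of Chatterjee (2009). In this proof, positive constants $c,C$ depend only on $p$.

We use two standard facts. A centered log-concave variable of variance one has density at most $1$, and its $r$th absolute moment is bounded in terms of $r$ (Lov\'asz and Vempala, 2007). A density proportional to $e^{-V}$ with $V''\ge M>0$ satisfies $\operatorname{Var}f\le\E\ip{M^{-1}\nabla f}{\nabla f}$ (Brascamp and Lieb, 1976).

For a body whose $W$ is $C^3$ with $W''>0$ away from the origin, put
\[
\gamma(K)=\max\{|W'''(u)[v,v,v]|:\ W''(u)[u,u]=W''(u)[v,v]=1\}.
\]
This is a linear invariant. If $cI\le W''\le CI$, polarization shows that $\gamma(K)$ is comparable to $\max_{|u|=1}\|W'''(u)\|$. Then $W''$ varies by at most $C\gamma(K)$ over the sphere. Since $2W(u)=W''(u)[u,u]$, it follows that
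\begin{equation}\label{bm}
\log d_{BM}(K,B)\le C\gamma(K).
\end{equation}

\emph{Step 1: bounds for a centroid body.} Apply a linear map so that the vector $X$ of Lemma \ref{reg} has covariance $I$. For unit vectors $u,v$, the density bound gives
\[
\Pr(|X_u|\ge1/8,\ |X_v|\ge1/8)\ge1/2.
\]
Thus $H(u)\ge c$ and $M_2\ge c$. Since $p-3>-1$, the density and moment bounds and H\"older's inequality bound $H$ and its first three derivatives by $C$ on the sphere. By Lemma \ref{reg},
\[
cI\le\widetilde W''\le CI,\qquad\gamma(\Gamma_pK)\le C.
\]
So \eqref{bm} applies to every $L_p$ centroid body. It remains to show that
\begin{equation}\label{contr}
\gamma(\Gamma_pK)\le C\gamma(K)/\sqrt d
\end{equation}
whenever $K$ is itself an $L_p$ centroid body.

For such a body, write $\gamma=\gamma(K)$ and $V=\|\cdot\|_K^2/2$, and keep $\operatorname{Cov}X=I$. Legendre duality gives $V''(x)=W''(\nabla V(x))^{-1}$. By the bound just proved, any two values of $V''$ are comparable as quadratic forms. Fix one value $M$. The Brascamp--Lieb inequality gives $I\le CM^{-1}$. The Cram\'er--Rao inequality $\operatorname{Cov}X\ge(\E V'')^{-1}$ gives $I\ge cM^{-1}$. Therefore
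\begin{equation}\label{V}
cI\le V''\le CI,\qquad\|V'''(x)\|\le C\gamma/|x|.
\end{equation}
The variable $\|X\|_K$ has the $\chi_d$ law and is comparable to $|X|$. Hence
\begin{equation}\label{neg}
\big\||X|^{-1}\big\|_r\le C/\sqrt d\qquad(d\ge2r).
\end{equation}
Here $r\ge2$ is a power of two, depending only on $p$, which is fixed in Step 3.

\emph{Step 2: a Stein kernel.} Convolve $V$ with a smooth radial mollifier of radius $\varepsilon$. This preserves evenness and \eqref{V}, because $|x|^{-1}$ is superharmonic for $d\ge3$. It changes $V$ uniformly by $O(\varepsilon^2)$, so the ratio of the two densities tends uniformly to $1$. We work with the smoothed potential, whose derivatives of order at least two are bounded, and let $\varepsilon\to0$ in \eqref{odd} below.

Let $x_t$ solve $dx_t=-\nabla V(x_t)\,dt+\sqrt2\,db_t$ with $x_0=x$, where $b_t$ is Brownian motion. Its first and second derivatives $J_t,Z_t$ with respect to $x$ satisfy
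\[
\dot J_t=-V''(x_t)J_t,\qquad\dot Z_t=-V''(x_t)Z_t-V'''(x_t)[J_t\,\cdot,J_t\,\cdot],
\]
with $J_0=I$ and $Z_0=0$. By \eqref{V},
\[
\|J_t\|\le e^{-ct},\qquad\|Z_t\|\le C\gamma\int_0^te^{-c(t-s)}e^{-2cs}|x_s|^{-1}ds.
\]
Symmetry gives $\E_0x_t=0$, so $|\E_xx_t|\le e^{-ct}|x|$. For a unit vector $u$ we may thus define
\[
\psi(x)=\int_0^\infty\E_x\ip{x_t}u\,dt.
\]
This function has bounded first and second derivatives, and it solves $-\Delta\psi+\ip{\nabla V}{\nabla\psi}=\ip xu$. Integration by parts gives
\begin{equation}\label{stein}
\E X_uF(X)=\E\ip{\nabla\psi}{\nabla F}(X)
\end{equation}
for $F$ of polynomial growth with an integrable weak gradient. In particular, $\E\,\partial_v\psi=\E X_uX_v$. Moreover,
\[
\|\psi''(x)\|\le C\gamma\int_0^\infty e^{-2cs}\,\E_x|x_s|^{-1}ds.
\]
The law of $X$ is stationary for the diffusion. Jensen's inequality and \eqref{neg} therefore bound the $L_r$ norm of $\|\psi''(X)\|$ by $C\gamma/\sqrt d$.

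For centered $f$ and $k\ge4$, the Poincar\'e inequality applied to $|f|^{k/2}$ gives $\|f\|_k^2\le\|f\|_{k/2}^2+Ck^2\|\nabla f\|_k^2$. Induction over powers of two yields $\|f\|_r\le C\|\nabla f\|_r$. Thus, for every unit vector $v$,
\begin{equation}\label{fluct}
\|\partial_v\psi(X)-\E X_uX_v\|_r\le C\gamma/\sqrt d.
\end{equation}

\emph{Step 3: odd derivatives.} Let $u,v$ be orthonormal and $k\in\{1,3\}$. Put
\[
\phi(t)=|t|^{p-k}\operatorname{sgn}t,\qquad g(t)=e^{t^2/2}\int_{|t|}^\infty s^{p-k}e^{-s^2/2}ds.
\]
Then $tg-g'=\phi$ and $|g(t)|\le C(1+|t|^p)$. Taking $F(X)=g(X_u)X_v^k$ in \eqref{stein}, we get
\[
\E\phi(X_u)X_v^k=\E(\partial_u\psi-1)g'(X_u)X_v^k+k\,\E(\partial_v\psi)\,g(X_u)X_v^{k-1}.
\]
The only possible singularity of $g'$ is $|t|^{p-3}$, and $p-3>-1$. So we can fix $r$ so large that $g'(X_u)X_v^k$ and $g(X_u)X_v^{k-1}$ have $L_{r/(r-1)}$ norms at most $C$. Apply H\"older's inequality and \eqref{fluct}, and let $\varepsilon\to0$. For the original $X$ we obtain
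\begin{equation}\label{odd}
|\E\phi(X_u)X_v^k|\le C\gamma/\sqrt d.
\end{equation}

Thus $|\partial_vH(u)|$ and $|\partial_v^3H(u)|$ are at most $C\gamma/\sqrt d$. Each term in the chain rule for $\partial_v^3\widetilde W(u)$ contains one of these factors, and the other factors are bounded by Step 1. Finally, $\widetilde W'''(u)[u,\cdot,\cdot]=0$ by homogeneity, so the directions $v\perp u$ suffice. This proves \eqref{contr}, and the theorem follows from \eqref{bm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}]
The argument is a version of Alexandrov's reflection method in which the mirror is sheared. Take orthonormal coordinates $x=(x_1,x_2,z)$ and $u=(u_1,u_2,w)$, where $e_1,e_2$ span $\Pi$ and $e_2$ is an arbitrary unit vector of $\Pi$. The half-turn is $\tau x=(-x_1,-x_2,z)$.

Let $D$ be the interior of the projection of $K$ along $e_2$, and let $D_+=D\cap\{x_1>0\}$. The chord of $K$ over $(x_1,z)\in D$ is $[m-\ell,m+\ell]$, where $m$ and $\ell>0$ are continuous. By $\tau$-invariance, $m$ is odd in $x_1$.

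The body $K_a=\{(x_1,x_2-ax_1,z):x\in K\}$ is $\tau$-invariant, satisfies \eqref{fix}, and has midpoint function $m-ax_1$. Put
\[
H_a(u)=\int_{K_a}|\ip xu|^pdx=H_0(u_1-au_2,u_2,w).
\]
For $u_1,u_2>0$, invariance under $\tau$ gives
\begin{align*}
Q_a(u)&:=\frac{H_a(u_1,u_2,w)-H_a(u_1,-u_2,w)}{u_1u_2}\\
&=\frac12\int_{[-1,1]^2}\partial_1\partial_2H_a(\alpha u_1,\beta u_2,w)\,d\alpha\,d\beta.
\end{align*}
The Hessian of $H_a$ is homogeneous of degree $p-2>-1$, and is jointly continuous in $a$ and $u\ne0$. For $|u|=1$, the length of $(\alpha u_1,\beta u_2,w)$ lies between $\min(|\alpha|,|\beta|)$ and $1$. Hence $Q_a(u)$ is continuous in $a$, uniformly over such unit vectors $u$.

\emph{Step 1: if $Q_a\ge0$, then $m\ge ax_1$ on $D_+$.} Let $x\in K_a$ with $x_1\ge0\ge x_2$, and put $x'=(x_1,-x_2,z)$. If $u_2\le0$, then $\ip{x'}u\le\ip xu$. If $u_1\le0$, then $\ip{x'}u\le\ip{\tau x}u$. If $u_1,u_2>0$, then
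\[
\ip{x'}u\le h_{K_a}(u_1,-u_2,w)\le h_{K_a}(u),
\]
because $H_a$ is a multiple of $h_{K_a}^p$ by \eqref{fix}. Thus $x'\in K_a$. If a chord over $D_+$ had a negative midpoint, this would fail for its lower endpoint.

\emph{Step 2: sliding.} We have
\[
\partial_1\partial_2H_a(u)=(\partial_1\partial_2H_0-a\,\partial_1^2H_0)(u_1-au_2,u_2,w),
\]
and $\partial_1^2H_0>0$ on the sphere. So $Q_a>0$ for sufficiently negative $a$. By Step 1, $a_0=\inf_{D_+}m/x_1$ is finite. Put $m_0=m-a_0x_1$, and suppose that $m_0\not\equiv0$ on $D_+$. Then
\[
\Omega=\{x:\ (x_1,z)\in D_+,\ |m_0-\ell|<x_2<m_0+\ell\}
\]
is open and nonempty.

By $\tau$-invariance, $u_1u_2Q_{a_0}(u)$ is the integral over $K_{a_0}\cap\{x_1>0\}$ of
\[
\sum_{\epsilon_1,\epsilon_2=\pm1}\epsilon_1\epsilon_2\,|\epsilon_1u_1x_1+\epsilon_2u_2x_2+\ip wz|^p.
\]
This is odd in $x_2$, and $m_0\ge0$, so only $\Omega$ contributes. Writing the double difference as an integral, we find
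\[
Q_{a_0}(u)=p(p-1)\int_\Omega x_1x_2\int_{[-1,1]^2}|\alpha u_1x_1+\beta u_2x_2+\ip wz|^{p-2}\,d\alpha\,d\beta\,dx.
\]
The right side is defined and positive on the whole unit sphere. By Fatou's lemma it is lower semicontinuous, so it has a positive lower bound. Hence $Q_a>0$ for some $a>a_0$. By Step 1, this contradicts the definition of $a_0$.

Thus $m=a_0x_1$, and $G$ contains $x\mapsto(x_1,2a_0x_1-x_2,z)$. Since $G$ is orthogonal, $a_0=0$. So $G$ contains the reflection along every unit vector of $\Pi$. This proves the first assertion.

\emph{Step 3: cases (a)--(d).} Let $R$ be the set of unit vectors whose reflections belong to $G$. It is $G$-invariant. Let $O(U)$ denote the orthogonal maps that fix $U^\perp$ pointwise. We claim that
\[
O(U)\subset G,\quad\dim U\ge2,\quad b\in R\setminus U\quad\Longrightarrow\quad O(U+\R b)\subset G.
\]
Choose a unit vector $e\in U$ orthogonal to $b$. The reflections along $e$ and $b$ compose to a half-turn. So $R$ contains the unit circle of their span. Applying $O(U)$, we see that $R$ contains an open band around $U$ in the unit sphere of $U+\R b$. Products of these reflections give all small rotations in an open set of planes. Their generators span the Lie algebra of $O(U+\R b)$, which proves the claim.

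In each case $G$ contains a half-turn. Take $-I$ in (a), the negative of the reflection in (b), and two sign changes in (c). In (d), take two disjoint transpositions if $d\ge4$; smaller $d$ fall under (a) and (b). In each case the plane of the half-turn and $R$ together span at least $d-1$ dimensions. By the claim, $O(U)\subset G$ for some $U$ with $\dim U\ge\max(2,d-1)$. If $U\ne\R^d$, then $-I\in G$ supplies the reflection along $U^\perp$, and we apply the claim again. Hence $G=O(\R^d)$.
\end{proof}

Theorem \ref{ineq} rests on the following lemma. It uses an analytic family of operators, as in Stein (1956). A different Fourier-analytic route to the Blaschke--Santal\'o inequality was given by Bianchi and Kelly (2015).

We need the classical fact that $\mathcal C_s$ multiplies spherical harmonics of degree $2k$ by
\begin{equation}\label{mult}
\beta_k(s)=\prod_{j=0}^{k-1}\frac{s-2j}{s+d+2j};
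\end{equation}
see Rubin (2008) or Reuter (2023, Section 5.3). Each factor has modulus at most $1$ on the half-plane $\mathbb H=\{\operatorname{Re}s\ge-d/2\}$, and modulus $1$ on its boundary. So \eqref{mult} defines $\mathcal C_s$, for all $s\in\mathbb H$, as a contraction of the even functions in $L_2(\sigma)$.

\begin{lemma}\label{key}
For even $f\in L_2(\sigma)$ and $s\in\mathbb H$, put
\[
T_sf=h^{-s-d/2}\,\mathcal C_s(\rho^{s+d/2}f).
\]
Then $\|T_sf\|_2\le\|f\|_2$. If equality holds at an interior point of $\mathbb H$, then $T_sf$ does not depend on $s$. If $T_0f=T_2f=0$, then $\|T_sf\|_2\le|\beta_2(s)|\,\|f\|_2$.
\end{lemma}

\begin{proof}
Let $\|f\|_2=\|g\|_2=1$, and put $F(s)=\int(T_sf)\,\bar g\,d\sigma$. The map $s\mapsto\rho^{s+d/2}f$ is entire with values in $L_2$. Its expansion in spherical harmonics converges in $L_2$ locally uniformly in $s$. Since $|\beta_k|\le1$, the function $F$ is continuous on $\mathbb H$ and holomorphic inside.

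The contraction property gives
\[
|F(s)|\le(\max\rho/\min h)^{\operatorname{Re}s+d/2}.
\]
So $|F|\le1$ on the boundary line, and $F$ is bounded for $-d/2\le\operatorname{Re}s\le0$.

For $\operatorname{Re}s\ge0$, the kernel of $T_s$ is
\[
\frac1{c_s}\Big(\frac{\rho(\theta)|\ip\theta u|}{h(u)}\Big)^s\Big(\frac{\rho(\theta)}{h(u)}\Big)^{d/2}.
\]
The first ratio is at most $1$, because $\pm\rho(\theta)\theta\in K$. By Stirling's formula, $|c_s|^{-1}=O((1+|s|)^{(d-1)/2})$ in this region. Thus $F$ has polynomial growth on $\mathbb H$. The Phragm\'en--Lindel\"of principle gives $|F|\le1$, which is the first assertion.

If $\|T_{s_0}f\|_2=1$ at an interior point, take $g=T_{s_0}f$. The maximum principle gives $F\equiv1$. Since $\|T_sf\|_2\le1$, it follows that $T_sf=g$ for all $s$.

Finally, suppose that $T_0f=T_2f=0$. The zeros of $\beta_2$ are simple and lie at $0$ and $2$, so $F/\beta_2$ is holomorphic inside $\mathbb H$. Also $|\beta_2|=1$ on the boundary and $\beta_2\to1$ at infinity. The same principle gives $|F|\le|\beta_2|$.
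\end{proof}

\begin{proof}[Proof of Theorem \ref{ineq}]
(i) Take $f=\rho^{d/2}$. Then $\|f\|_2^2=\omega$ and $T_pf=\omega(h_p/h)^ph^{-d/2}$, so Lemma \ref{key} gives the inequality. If equality holds, then $T_2f=T_0f=\omega h^{-d/2}$. This says that $h^2=h_2^2$, which is a quadratic form. Conversely, an ellipsoid has $h_p=h$ and $\int h^{-d}d\sigma=1/\omega$.

(ii) For a skew-symmetric matrix $A$, let $\partial_A$ be differentiation along the rotations $e^{tA}$. It commutes with $\mathcal C_s$. Since $\rho$ is Lipschitz, $f=\rho^{d/2}\partial_A\log\rho$ is bounded and even. For $s\ge0$,
\[
T_sf=\frac{h^{-s-d/2}}{s+d}\,\partial_A\mathcal C_s(\rho^{s+d}).
\]
The function $\mathcal C_0(\rho^d)$ is constant. By hypothesis, so is $\mathcal C_2(\rho^{d+2})$. Hence $T_0f=T_2f=0$, and $\|T_pf\|_2\le|\beta_2(p)|\,\|f\|_2$. Here
\[
T_pf=\frac{p\,\omega}{p+d}\,(h_p/h)^ph^{-d/2}\,\partial_A\log h_p,\qquad
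\beta_2(p)=\frac p{p+d}\cdot\frac{p-2}{p+d+2}.
\]
Square the inequality and sum over $A=e_ie_j^\top-e_je_i^\top$ with $i<j$. Since $\sum_A(\partial_Ag)^2=|\nabla_Sg|^2$, we obtain (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{low}]
Condition \eqref{curv} is linearly invariant, so we may place $K$ as in Theorem \ref{ineq}(ii). Lutwak, Yang and Zhang (2000) proved that $|\Gamma_pK|\ge|K|$ for $p\ge1$. Hence $\lambda\ge1$.

By Lemma \ref{reg}, $W$ is $C^2$ with $W''>0$ away from the origin. Thus $u\mapsto\theta=\nabla h(u)/|\nabla h(u)|$ is a $C^1$ diffeomorphism of the sphere. The two standard expressions for cone volume give
\[
\rho(\theta)^d\,d\sigma(\theta)=h(u)^{-d}\det W''(u)\,d\sigma(u).
\]
Both $|\nabla_S\log\rho(\theta)|$ and $|\nabla_S\log h(u)|$ equal the tangent of the angle between $\theta$ and $u$. So Theorem \ref{ineq}(ii) becomes
\[
\int|\nabla_S\log h|^2h^{-d}\Big[\omega^2\lambda^{2p}-\Big(\frac{p-2}{p+d+2}\Big)^2\det W''\Big]d\sigma\le0.
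\]
Under \eqref{curv} the bracket is positive, and therefore $h$ is constant on the sphere.

Now let $p>2$, and fix $u$ with $h(u)=1$. After a linear change of coordinates, $u=\nabla h(u)=e_d$. Homogeneity gives $W''(e_d)e_d=e_d$. For $v\perp e_d$ we have $M_1=0$ in \eqref{hess}. By H\"older's inequality and \eqref{fix},
\[
W''(e_d)[v,v]=(p-1)\frac{\E|X_u|^{p-2}X_v^2}{\E|X_u|^p}\le(p-1)h(v)^2.
\]
Let $D$ be the projection of $K$ onto $e_d^\perp$. The last inequality places an ellipsoid of volume $\kappa_{d-1}\sqrt{\det W''(e_d)}$ inside $\sqrt{p-1}\,D$. The Steiner symmetral of $K$ along $e_d$ contains the double cone over $D$ with apexes $\pm e_d$. So $|K|\ge2|D|/d$, and
\[
\sqrt{\det W''(e_d)}\le(p-1)^{(d-1)/2}\,\frac{d\kappa_d}{2\kappa_{d-1}}\,\omega.
\]
Thus \eqref{range} implies \eqref{curv}.

For $d=3$, \eqref{range} reads $2(p-1)(p-2)<p+5$, which holds for $2<p\le7/2$. For $d=4$ and $2<p\le3$, its left side is at most $2^{3/2}\cdot3\pi/4<7$, while its right side exceeds $8$.
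\end{proof}

\begin{proof}[Proof of Corollary \ref{ball}]
The radial function of $K^\circ$ is $1/h$. Polar coordinates and Lemma \ref{key} give
\[
\frac{I_p(K)}{I_p(B)}=\int(T_p\rho^{d/2})\,h^{-d/2}d\sigma
\le\|\rho^{d/2}\|_2\,\|h^{-d/2}\|_2=\frac{\sqrt{|K||K^\circ|}}{\kappa_d}.
\]
For $p=0$ this gives $|K||K^\circ|\le\kappa_d^2$, which is the second inequality. If $p>0$ and $I_p(K)=I_p(B)$, then equality holds in Theorem \ref{ineq}(i), so $K$ is an ellipsoid. The converse follows from the linear invariance of $I_p$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ball, K. (1986). \emph{Isometric problems in $\ell_p$ and sections of convex sets}. PhD thesis, University of Cambridge.
\item Bianchi, G., Kelly, M. (2015). A Fourier analytic proof of the Blaschke--Santal\'o inequality. Proc. Amer. Math. Soc., 143, 4901--4912.
\item B\"or\"oczky, K.J., Patsalos, K., Saroglou, C. (2026). On Ball's conjectured Santal\'o type inequality. arXiv:2602.20325.
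\item Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal., 22, 366--389.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab. Theory Related Fields, 143, 1--40.
\item Dai, J., Wang, T. (2026). A positive solution to the $L^p$ projection centroid conjecture. arXiv:2605.20840.
\item Faifman, D. (2020). A Funk perspective on billiards, projective geometry and Mahler volume. arXiv:2012.12159.
\item Ghosh, A.K., Chaudhuri, P. (2005). On maximum depth and related classifiers. Scand. J. Statist., 32, 327--350.
\item Koshevoy, G., Mosler, K. (1997). Zonoid trimming for multivariate distributions. Ann. Statist., 25, 1998--2017.
\item Liu, X., Li, Y., Liu, Q. (2017). A new class of $L_q$-norm zonoid depths. arXiv:1710.08073.
\item Lov\'asz, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms, 30, 307--358.
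\item Lutwak, E., Yang, D., Zhang, G. (2000). $L_p$ affine isoperimetric inequalities. J. Differential Geom., 56, 111--132.
\item Lutwak, E., Zhang, G. (1997). Blaschke--Santal\'o inequalities. J. Differential Geom., 47, 1--16.
\item Reuter, C. (2023). Local fixed point results for centroid body operators. arXiv:2312.10574.
\item Rubin, B. (2008). Intersection bodies and generalized cosine transforms. Adv. Math., 218, 696--727.
\item Shao, S. (2027). Central sections, polarity, and the fifth problem of Busemann and Petty. arXiv:2612.41854.
\item Stein, E.M. (1956). Interpolation of linear operators. Trans. Amer. Math. Soc., 83, 482--492.
\item The homothety conjecture for centrally symmetric planar convex bodies and bodies of revolution (2026). arXiv:2612.31613.
\end{list}

\end{document}
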